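\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathbb O}
\newcommand{\calN}{\mathcal N}
\newcommand{\calI}{\mathcal I}
\newcommand{\calW}{\mathcal W}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\hub}{\mathsf h}
\newcommand{\hU}{\widehat U}
\newcommand{\PsiH}{\Psi_{\rm H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Federated SVD under Differential Privacy:\\ Optimal Rates and the Limits of the Harmonic Mean}
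\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Cai, Xia and Zhang found that the minimax rate of differentially private federated PCA with informative clients is the scaled harmonic mean of the local rates. They conjectured the same law for SVD in the matrix denoising model. We study this conjecture when each record is a well-conditioned $p\times q$ matrix of rank $r\le(p\wedge q)/2$ plus Gaussian noise. The rank and the signal and noise levels are known, and the privacy parameters satisfy $\eps_j\le1$ with $\delta_j$ polynomially small.

We determine the minimax rate for the left singular subspace over all interactive protocols, up to logarithmic factors, whenever an effective sample size is at least polylogarithmic. The conjecture is false in general. With informative clients and $p\le q$, the harmonic mean can be beaten by a factor of order $\min\{m,\sqrt{q/p}\}$, where $m$ is the number of clients, and by no more, up to logarithms. In contrast, the conjectured rate is correct up to logarithms for one-round protocols, if every client is informative by a polylogarithmic margin and the squared signal-to-noise ratio of a record is at least $\max_j\eps_j^2/p$.

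The lower bounds lose no logarithmic factor. They rest on a van Trees inequality in the nuclear norm and on a private, multi-party inequality of Gap-Hamming type. The matching algorithm is private in the worst case. We do not claim that it runs in polynomial time.
\end{abstract}

\section{Introduction}

The singular value decomposition (SVD) is the standard way to recover the row and column structure of a low-rank matrix from noisy measurements. When the measurements belong to individuals and are held by separate institutions, the computation has to use messages that protect each individual. Federated differential privacy formalizes this requirement, and a basic question is how the accuracies available to the separate institutions combine.

For principal component analysis (PCA) in the spiked covariance model, Li, Cai, Xia and Zhang \cite{LCXZ} gave a simple answer. If client $j$ is informative and can reach squared error $\Psi_j^2$ alone, then the server can reach $(\sum_j\Psi_j^{-2})^{-1}$, and this is optimal up to logarithmic factors. In their Section 5 they conjecture the same harmonic mean law for federated SVD under the matrix denoising model, while noting that the two dimensions of the matrix may be very different.

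This paper determines how far that law can be improved. Estimating the left singular subspace involves a nuisance parameter, the right singular subspace, which may be too large for any client to estimate. A client's data become more useful as it learns more about the nuisance, so the clients can make one another more efficient. Whatever they tell one another must be private, however. We identify the size of this effect, and we show that in a broad regime it cannot be obtained without interaction.

\subsection{Problem formulation}

The conjecture in \cite{LCXZ} does not fix a sampling model. We use the direct analogue of their PCA setting, in which a record is one noisy measurement of a common matrix. Client $j\in[m]$ holds $\calD_j=(Y_i^{(j)})_{i\le n_j}$, where
\begin{equation}\label{eq:model}
Y_i^{(j)}=M+\sigma Z_i^{(j)}\in\RR^{p\times q},\qquad M=U\Lambda V^\top,
\end{equation}
and all entries of all $Z_i^{(j)}$ are independent $N(0,1)$. Here $U\in\OO^{p\times r}$ and $V\in\OO^{q\times r}$ have orthonormal columns, and $\Lambda$ is diagonal with entries in $[\lambda,2\lambda]$. Let $\Theta(\lambda)$ be the set of such $M$. Throughout, $p\wedge q\ge2r$, the quantities $r,\lambda,\sigma$ are known, and $0<\eps_j\le1$. The target is $UU^\top$. We do not assume $p\le q$, so results for $VV^\top$ follow by transposition.

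A \emph{protocol} begins with public randomness and has a finite but arbitrary number of steps. At each step the transcript so far designates a client. That client posts a message computed from the transcript, its own data and its private randomness. Clients may speak repeatedly and reuse their records. The protocol is \emph{federated $(\boldsymbol\eps,\boldsymbol\delta)$-DP} if, for each $j$, replacing one record of client $j$ by an arbitrary matrix changes the law $P$ of the full transcript $T$ to a law $P'$ with
\[
P(A)\le e^{\eps_j}P'(A)+\delta_j\quad\text{for all measurable }A,
\]
whatever the values of the other records. A protocol is \emph{one-round} if each client posts one message, which does not use the other clients' messages. Define
\[
\mathcal R=\inf_{\hU}\sup_{M\in\Theta(\lambda)}\EE\fro{\hU\hU^\top-UU^\top}^2,
\]
where the infimum is over federated $(\boldsymbol\eps,\boldsymbol\delta)$-DP protocols and estimators $\hU(T)\in\OO^{p\times r}$. Define $\mathcal R_1$ in the same way with one-round protocols.

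We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, nuclear and entrywise maximum norms. The columns of $U_\perp$ complete $U$ to an orthonormal basis, and $P_U^\perp=I-UU^\top$. Constants $c,C,C_0,\dots$ are absolute, and $a\lesssim b$ means $a\le Cb$.

\subsection{Main contribution}

For a statistic of dimension $d$, privacy reduces the sample size of client $j$ to
\[
N_j(d)=n_j\wedge\frac{n_j^2\eps_j^2}{d};\qquad\text{put}\quad N(d)=\sum_{j=1}^mN_j(d).
\]
The fractions of $V$ that client $j$ can learn alone and with help are measured by
\[
\gamma_j^0=1\wedge\frac{\lambda^2n_j}{\sigma^2q}
\qquad\text{and}\qquad
\gamma_j=1\wedge\frac{\lambda^2\,(n_j\vee N(qr))}{\sigma^2q}.
\]
Define the local and global effective sample sizes, and the corresponding rates, by
\begin{equation}\label{eq:rates}
\calN_j=\gamma_j^0N_j(pr),\quad
\calN=\sum_{j=1}^m\gamma_jN_j(pr),\qquad
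\Psi_j^2=\frac{\sigma^2pr}{\lambda^2\calN_j},\quad
\Psi^2=\frac{\sigma^2pr}{\lambda^2\calN}.
\end{equation}
Our main result, Theorems \ref{thm:upper} and \ref{thm:lower}, is that
\begin{equation}\label{eq:main}
\mathcal R\asymp\Psi^2\wedge r\qquad\text{up to logarithmic factors.}
\end{equation}
The lower bound requires $\delta_j\le n_j\eps_j^4/(pq)^2$. The upper bound requires $\delta_j>0$, and either that $\lambda^2\le p\sigma^2$ or that $\calN$ is at least polylogarithmic. Taking $m=1$ shows that, under the same conditions, the local minimax rate is $\Psi_j^2\wedge r$, where
\[
\Psi_j^2\asymp\Big(\frac{\sigma^2pr}{n_j\lambda^2}+\frac{\sigma^4pqr}{n_j^2\lambda^4}\Big)\Big(1+\frac{pr}{n_j\eps_j^2}\Big).
\]
Thus the relative cost of privacy for a single client does not depend on $q$. Call client $j$ \emph{informative} if $\Psi_j^2\le r$. The conjectured rate is
\[
\PsiH^2=\Big(\sum_{j=1}^m\Psi_j^{-2}\Big)^{-1},
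\]
which is $\Psi^2$ with each $\gamma_j$ replaced by $\gamma_j^0$. For informative clients the comparison is as follows.
\begin{itemize}
\item If $p\ge q$, then $\Psi=\PsiH$. If $p<q$, then $\PsiH^2/\Psi^2$ is at most of order $m\wedge\sqrt{q/p}$, and this order is attained (Proposition \ref{prop:gain}).
\item For identical clients that cannot estimate $V$, the rate $\Psi^2$ decays like $1/m$ until $m=1\vee qr/(n\eps^2)$. It then decays like $1/m^2$, and finally like $1/m$ again.
\item One-round protocols cannot beat $\PsiH^2$ by more than a constant if $\lambda^2/\sigma^2\ge\max_j\eps_j^2/p$ and the $\delta_j$ are as above. They attain it up to logarithms if the clients are informative by a polylogarithmic margin (Theorems \ref{thm:upper1} and \ref{thm:lower1}).
\end{itemize}

\subsection{Related work}

Without privacy, \eqref{eq:main} reduces to the rate of Cai and Zhang \cite{CZ} for the pooled sample. That rate is quadratic in the inverse sample size when $q$ is large, so some failure of the harmonic mean is to be expected when privacy is free. Our contribution is to determine how much of this effect survives under privacy, and for which protocols.

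Private PCA in the spiked model is studied in \cite{CXZ,LCXZ}. The closest later work is that of Cen, Wang and Cho \cite{CWC}, who prove a harmonic mean law with worst-case privacy for Tucker factor models. Their protocols are one-round and their factors may vary between records. Specialized to \eqref{eq:model}, their upper bound requires $\lambda^2/\sigma^2\gtrsim p+\sqrt{pq}$, so that a single record is informative about $U$. Their local rate has $n_j$ in place of $n_j^2$ in the term involving $q$.

The van Trees inequality \cite{GL} has been applied to federated privacy in \cite{CCV,LCXZ}, and to multi-round procedures in \cite{APP}. These arguments bound the information by a sum of separate client contributions, whereas $\calN$ contains products of contributions. The first half of Lemma \ref{lem:privacy} below is the usual score argument, as in \cite{CCV}. Lemma \ref{lem:gap} is a second-moment relative of the lower bounds for Gap-Hamming \cite{CR} and for interactive correlation estimation \cite{HLPS}. Unlike \cite{HLPS}, it does not use mutual information, which can be infinite under $(\eps,\delta)$-DP. Gains from interaction are known for other private problems, including quadratic functionals \cite{BRS} and vertically partitioned regression \cite{ACC}.

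Our algorithm uses several known devices: the noisy power method \cite{HP}, Gaussian cloning \cite{BBH}, repeated recentering \cite{BDKU}, and Lipschitz extension of a quadratic statistic from typical data sets \cite{CKMUZ,Nar}. The one-round estimator averages projectors, as in \cite{FWWZ,LCXZ}.

\subsection{Organization of the paper}

Section \ref{sec:upper} gives the algorithm and the upper bounds. Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:compare} compares the rates, and Section \ref{sec:disc} lists what remains open. Complete proofs are in the appendices.

\section{Optimal Federated SVD by Shared Sketches}\label{sec:upper}

The algorithm runs subspace iteration on $MM^\top$. Given the current basis $X$, each client needs an estimate of $M^\top X$, which it then multiplies by its own sample mean. It can compute that estimate from its own records and keep it secret. It can also borrow a public sketch assembled from all clients. The first option has effective sample size $n_j$ and the second has $N(qr)$, which explains the definition of $\gamma_j$.

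Assume $\delta_j\in(0,1)$. With $C_0$ large, put
\[
\ell=\Big\lceil C_0\log\frac{pq\,(1+\lambda/\sigma)\sum_jn_j}{\min_j\delta_j}\Big\rceil,
\qquad s=p\wedge16(r+\ell).
\]

\paragraph{Cloning.} Each client replaces each record $Y$ by the $2\ell$ matrices $Y+\sigma\sqrt{2\ell}\,(G_t-\bar G)$. Here $G_1,\dots,G_{2\ell}$ are fresh standard Gaussian matrices with average $\bar G$. Under \eqref{eq:model}, a covariance calculation shows that these copies are independent, with mean $M$ and entry variance $2\ell\sigma^2$. We divide them by $\sigma\sqrt{2\ell}$. In the algorithm and its analysis the noise level is therefore one, and $\lambda,\gamma_j,\calN,\Psi$ refer to the rescaled problem. This changes $\calN$ and $\Psi$ by factors of at most $2\ell$.

\paragraph{Stabilization.} Let $f$ be a continuous real statistic defined for every sample size. Write $x_{-S}$ for the sample $x$ with the records in $S$ deleted. Given $c\in\RR$, $\rho>0$ and $0<\kappa\le1/2$, let $\mathcal G$ be the set of samples $x$ of size $n$ such that
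\begin{equation}\label{eq:typical}
|f(x)-c|\le\kappa\rho,\qquad |f(x)-f(x_{-S})|\le\rho|S|/n\quad\text{whenever }|S|\le\kappa n .
\end{equation}
With $d_{\rm H}$ the Hamming distance, define
\[
\mathsf{Stab}(f;c,\rho,\kappa)(x)=\inf_{x'\in\mathcal G}\{f(x')+2\rho\,d_{\rm H}(x,x')/n\},
\]
and let it equal $c$ if $\mathcal G$ is empty. By Lemma \ref{lem:stab}, this statistic agrees with $f$ on $\mathcal G$ and has sensitivity at most $2\rho/n$ everywhere. For matrix-valued statistics and centers we apply it entrywise.

To \emph{release a matrix at sensitivity $\Delta$}, client $j$ adds independent Gaussian noise of standard deviation $\ell^2\Delta/\eps_j$ to each entry and posts the result. The tuning parameters are
\begin{gather*}
w_j=\frac{\gamma_jN_j(pr)}{\calN},\qquad
\zeta_j=\frac{\lambda}{\sqrt{\gamma_j}},\qquad
\kappa_j=\frac{1\wedge(\lambda\vee n_j^{-1/2})}{2},\\
h_*=\lceil\log_2(\lambda\vee1)\rceil,\qquad
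\rho_{jh}=6\ell^{C_*}2^{h_*-h}\zeta_j ,
\end{gather*}
where $C_*$ is a large constant. The set of borrowing clients is $\calB=\{j:n_j<N(qr)\}$ if $\lambda^2\le q$, and $\calB=\emptyset$ otherwise. Let $\mathsf{clip}$ denote projection onto the Frobenius ball of radius $\ell\sqrt{qs}$.

\begin{algorithm}[ht]
\caption{Differentially Private Federated SVD}\label{alg}
\begin{algorithmic}
\State Let $X\in\OO^{p\times s}$ span the columns of a public standard Gaussian $p\times s$ matrix.
\For{$t=1,\dots,\ell$}
\State Each client takes two unused copies $Y_i',Y_i''$ of each record, with sample means $\bar Y_j',\bar Y_j''$.
\If{$\calB\ne\emptyset$} \Comment{shared sketch}
\State Each client $j$ releases $n_j^{-1}\sum_i\mathsf{clip}(Y_i'^\top X)$ at sensitivity $2\ell\sqrt{qs}/n_j$.
\State Let $W$ be the average of these releases with weights $N_j(qr)/N(qr)$.
\EndIf
\State Put $W_j=W$ for $j\in\calB$ and $W_j=\bar Y_j'^\top X$ otherwise.
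\State Regard $F_j=\bar Y_j''W_j$ as a statistic of client $j$'s sample, with $X$ and $W$ fixed. Set $F^{(0)}=0$.
\For{$h=0,\dots,h_*$} \Comment{recentering}
\State Each client $j$ releases $\mathsf{Stab}(F_j;F^{(h)},\rho_{jh},\kappa_j)$ at sensitivity $2\rho_{jh}\sqrt{ps}/n_j$.
\State Let $F^{(h+1)}$ be the average of these releases with weights $w_j$.
\EndFor
\State Set $F=F^{(h_*+1)}$ and replace $X$ by an orthonormal basis of its column space.
\EndFor
\State \textbf{Output:} the matrix $\hU$ of the top $r$ left singular vectors of the last $F$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
Algorithm \ref{alg} is federated $(\boldsymbol\eps,\boldsymbol\delta)$-DP, with no assumption on the data.
\end{lemma}

The theorems are stated in terms of the original parameters.

\begin{theorem}\label{thm:upper}
There are constants $C_1,C_2$ such that, if $\calN\ge\ell^{C_1}$ or $\lambda^2\le p\sigma^2$, the output of Algorithm \ref{alg} satisfies
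\[
\sup_{M\in\Theta(\lambda)}\EE\|\hU\hU^\top-UU^\top\|^2\le\ell^{C_2}\Psi^2/r .
\]
Consequently $\mathcal R\le2\ell^{C_2}(\Psi^2\wedge r)$.
\end{theorem}

Some condition of this kind is needed. A single private record cannot give a consistent estimator, however large $\lambda$ is.

\begin{proof}[Proof sketch of Theorem \ref{thm:upper}]
With high probability, clipping and stabilization change nothing. Client $j$ then contributes an unbiased estimate of $MM^\top X$. Outside the column space of $U$, its entry variance is about $\zeta_j^2/N_j(pr)$, and the weights $w_j$ reduce this to $\lambda^2/\calN$. The error of the shared sketch is common to all borrowers and does not average out. However, its leading contribution lies inside the column space of $U$. It only has to be small compared with the overlap of the random starting point, and this follows from $N(pr)\le(1\vee q/p)N(qr)$.
\end{proof}

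Running the algorithm separately at each client gives the harmonic mean in one round. Condition \eqref{eq:margin} is what we mean by informative with a polylogarithmic margin.

\begin{theorem}\label{thm:upper1}
There is a constant $C_3$ such that $\mathcal R_1\le\ell^{C_3}\PsiH^2$ whenever
\begin{equation}\label{eq:margin}
\calN_j\ge\ell^{C_3}\,(1\vee p\sigma^2/\lambda^2)\quad\text{for all }j\in[m].
\end{equation}
\end{theorem}

\section{Minimax Lower Bound}\label{sec:lower}

In this section we assume
\begin{equation}\label{eq:delta}
0\le\delta_j\le n_j\eps_j^4/(pq)^2\quad\text{for all }j\in[m].
\end{equation}
This condition involves neither the number of clients nor the number of steps. No condition on the signal strength is needed for the first result.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:delta}, $\mathcal R\ge c\,(\Psi^2\wedge r)$.
\end{theorem}

\begin{theorem}\label{thm:lower1}
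Under \eqref{eq:delta},
\[
\mathcal R_1\ge c\,\bigg(\frac{\sigma^2pr}{\lambda^2\sum_{j}\{\calN_j+N_j(pq)\}}\wedge r\bigg).
\]
If also $\lambda^2/\sigma^2\ge(\eps_j^2/p)\vee(r/n_j)$ for all $j$, then $\mathcal R_1\ge(c/2)(\PsiH^2\wedge r)$.
\end{theorem}

The requirement $\lambda^2/\sigma^2\ge r/n_j$ holds for every informative client.

\begin{proof}[Proof sketch of Theorem \ref{thm:lower}]
Draw $U$ and $V$ uniformly. Revealing $V$ would lose the factors $\gamma_j$, so we integrate by parts in $V$ instead. This turns the score for $U$ into a quadratic form in the noise, $\sum_{j,k}B_jA_k$. The matrix $B_j$ is the part of client $j$'s noise orthogonal to both singular subspaces, and $A_k$ is the part of client $k$'s noise that gives the score for $V$. The terms with $j=k$ produce the harmonic mean. The terms with $j\ne k$ become products $\bar B_j\bar A_k$ of conditional means given the transcript.

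Two further steps make the bound sharp. First, such products are naturally controlled in the nuclear norm, and passing through the Frobenius norm would lose a factor $r$ in the risk. We therefore prove a van Trees inequality in the nuclear norm (Lemma \ref{lem:vt}). Second, when $pr<n_j\eps_j^2\le qr$, the Cauchy--Schwarz bound on these products is too weak. We have to exclude that the clients use many rounds to align their conditional means. Lemma \ref{lem:gap} bounds this alignment by the changes in the conditional means and covariances, and Lemma \ref{lem:privacy} shows that privacy limits both changes.
\end{proof}

\section{Comparison with the Harmonic Mean}\label{sec:compare}

\begin{proposition}\label{prop:gain}
{\rm(a)} If all clients are informative, then
\[
1\le\PsiH^2/\Psi^2\le(2m+1)\wedge\big(1\vee\sqrt{q/p}\big).
\]
{\rm(b)} Let $n_j\equiv n$ and $\eps_j\equiv\eps$, and put $g=q\sigma^2/(n\lambda^2)$ and $m_0=1\vee qr/(n\eps^2)$. If $g\ge1$, then
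\[
\Psi^2=\Psi_1^2\times
\begin{cases}
1/m,&m\le m_0,\\
m_0/m^2,&m_0\le m\le gm_0,\\
1/(gm),&m\ge gm_0 .
\end{cases}
\]
\end{proposition}

Part (a) is sharp for all $m$ and all $p\le q$. Take $\eps=1$, $n=qr$ and $\lambda^2/\sigma^2=\sqrt{pq}/n$. Then $\Psi_1^2=r$, and (b) gives $\PsiH^2/\Psi^2=m\wedge\sqrt{q/p}$.

Nearly the whole factor $\sqrt{q/p}$ can be due to interaction. Fix $0<\eta<1$, let $p\to\infty$, and take
\[
r=1,\quad\lambda=\sigma,\quad q=p^3,\quad m=p^2,\quad n_j=\lceil p^{2+\eta}\rceil,\quad\eps_j=1,\quad\delta_j=p^{-6}.
\]
All four theorems apply. Up to logarithmic factors,
\[
\text{the local rate is }p^{-2\eta},\qquad
\mathcal R_1\asymp\PsiH^2\asymp p^{-2-2\eta},\qquad
\mathcal R\asymp p^{-3-\eta}.
\]
Here every client is consistent by itself, and interaction improves on every one-round protocol by the factor $p^{1-\eta}=(q/p)^{(1-\eta)/2}$.

\section{Discussions}\label{sec:disc}

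In federated SVD the precisions of the clients still add, but each must be evaluated with the knowledge of $V$ that the whole federation can publish. The harmonic mean is the case in which that knowledge is no better than the client's own.

Three questions remain. We have not given a polynomial-time implementation of the stabilization step. We have not optimized the powers of $\ell$ or treated unknown $\lambda$ and $\sigma$. Finally, our one-round bounds are shown to match only under \eqref{eq:margin} and $\lambda^2/\sigma^2\ge\max_j\eps_j^2/p$. Some restriction is unavoidable for the harmonic mean law, since clients with $n_j\eps_j^2\gg pq$ can post their entire sample means almost for free. The one-round rate outside this regime is not determined here.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dp}}

We use three facts from \cite{BS} about zero-concentrated differential privacy (zCDP). Adding Gaussian noise of standard deviation $v$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2v^2)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

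Fix the cloning noise and the data of the clients other than $j$. Changing one record changes only its own copies. The sensitivities in Algorithm \ref{alg} are valid by clipping and by Lemma \ref{lem:stab}. Client $j$ makes at most $\ell(h_*+2)\le2\ell^2$ releases, each of which is $\eps_j^2/(2\ell^4)$-zCDP. Hence the transcript is $\eps_j^2/\ell^2$-zCDP. Since $\ell\ge9\vee\log(1/\delta_j)$, it is $(\eps_j,\delta_j)$-DP. Averaging over the cloning noise preserves this. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\psi^2=\Psi^2/r$, and write $a\lessapprox b$ for $a\le\ell^Cb$. The loss is at most one, so the claim is trivial if $\psi$ exceeds a fixed negative power of $\ell$. This covers the case $\lambda^2\le p\sigma^2$, $\calN<\ell^{C_1}$. We may therefore pass to the rescaled problem, where $\psi^2=p/(\lambda^2\calN)$, and assume that $\calN$ and $1/\psi$ both exceed a sufficiently large fixed power of $\ell$.

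We use two standard Gaussian bounds, each valid with probability at least $1-2e^{-u}$. The singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt{a\wedge b}+\sqrt{2u}$ of $\sqrt{a\vee b}$. The inner product of two independent standard Gaussian vectors in $\RR^q$ has absolute value at most $C(\sqrt{qu}+u)$. Unless stated otherwise, we use these bounds and the scalar Gaussian tail bound with $u=\ell$. The number of applications is polynomial in $p,q,\ell$ and $\sum_jn_j$. For $C_0$ large, all the estimates below thus hold together outside an event of probability at most $e^{-\ell/2}\le\psi^2$.

In Steps 1--4 we fix an iteration and condition on $X$, which is independent of the copies used in that iteration. Put $F^\circ=MM^\top X$.

\paragraph{Step 1: the sketches.} If the shared sketch is formed, then $\lambda^2\le q$ and
\[
\fro{Y_i'^\top X}\le2\lambda\sqrt r+\sqrt{qs}+\sqrt{2\ell}\le\ell\sqrt{qs},
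\]
so no clipping occurs. We therefore analyze the unclipped quantities. Write $W_j=M^\top X+\xi_j$. The matrix $\xi_j$ has i.i.d.\ centered Gaussian entries. Their variance is $v_j=1/n_j$ for $j\notin\calB$, and $v_j\lessapprox1/N(qr)$ for $j\in\calB$. The definitions of $\calB$ and $\gamma_j$ give $v_j\lessapprox1/n_j$ and $qv_j\lessapprox\zeta_j^2$ for every $j$. Since $\lambda\le\zeta_j$ and $s\lessapprox r\le q$, it follows that $\|W_j\|\lessapprox\zeta_j$.

Let $\bar Z_j''=\bar Y_j''-M$. Then $F_j-F^\circ=M\xi_j+\bar Z_j''W_j$, and $\bar Z_j''$ is independent of all the sketches. Hence
\begin{equation}\label{eq:i}
\|F_j-F^\circ\|_{\max}\le\ell^{C_*}\zeta_j/\sqrt{n_j}.
\end{equation}
Put $F^*=\sum_jw_jF_j=F^\circ+M\xi+\Xi$, where $\xi=\sum_jw_j\xi_j$ and $\Xi=\sum_jw_j\bar Z_j''W_j$. The entries of $\xi$ are i.i.d.\ centered Gaussian, with some variance $\nu^2\lessapprox1$. The weights satisfy
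\begin{equation}\label{eq:weights}
\sum_j\frac{w_j^2\zeta_j^2}{N_j(pr)}=\frac{\lambda^2}{\calN}.
\end{equation}
Given the sketches, the rows of $\Xi$ are i.i.d.\ centered Gaussian with covariance $\sum_jw_j^2W_j^\top W_j/n_j$. By \eqref{eq:weights} this covariance has norm $\lessapprox\lambda^2/\calN$. As $\calN\ge1$,
\begin{equation}\label{eq:ii}
\|F^*-F^\circ\|_{\max}\le\ell^{C_*}\lambda .
\end{equation}

\paragraph{Step 2: stability under deletion.} Fix a client and drop its index. An entry of $F_j$ has the form $f=\inp{\bar a}{\bar b}$, where $a_i$ is a row of $Y_i''$. For $j\notin\calB$, $b_i$ is a column of $Y_i'^\top X$. For $j\in\calB$, all $b_i$ equal one column of $W$. For $|S|=k\le\kappa n$, put $a_S=\sum_{i\in S}(a_i-\bar a)$ and $b_S=\sum_{i\in S}(b_i-\bar b)$. Then
\[
f(x_{-S})-f(x)=-\frac{\inp{a_S}{\bar b}+\inp{\bar a}{b_S}}{n-k}+\frac{\inp{a_S}{b_S}}{(n-k)^2}.
\]
The $a_i$ are independent of the $b_i$. Thus $|\inp{a_i-\bar a}{\bar b}|\lessapprox\|\bar b\|\lessapprox\zeta$ for all $i$. This suffices for a borrower, because then $b_S=0$.

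For any other client, $\zeta\ge\lambda\vee\sqrt{q/n}\ge\kappa$. Hence also $|\inp{\bar a}{b_i-\bar b}|\lessapprox\|\bar a\|\lessapprox\zeta$. The vectors $a_S$ and $b_S$ are independent with law $N(0,k(1-k/n)I_q)$. Apply the inner product bound with $u=2k\ell$, and take a union bound over $k$ and over the at most $n^k\le e^{k\ell}$ sets of size $k$. This gives
\[
\frac{|\inp{a_S}{b_S}|}{(n-k)^2}\lessapprox\frac kn\Big(\sqrt{\frac qn}+\frac kn\Big)\le\frac{2k\zeta}{n}.
\]
Therefore every entry of every $F_j$ satisfies
\begin{equation}\label{eq:iii}
|f(x_{-S})-f(x)|\le\ell^{C_*}\zeta_j|S|/n_j\quad\text{whenever }|S|\le\kappa_jn_j .
\end{equation}
The quantities bounded in \eqref{eq:i}, \eqref{eq:ii} and \eqref{eq:iii} do not involve $\rho_{jh}$. We fix $C_*\ge1$ so that these three bounds hold.

\paragraph{Step 3: recentering.} We show by induction that
\begin{equation}\label{eq:center}
\|F^{(h)}-F^\circ\|_{\max}\le2\ell^{C_*}\lambda(1\wedge\lambda)\,2^{h_*-h},\qquad0\le h\le h_* .
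\end{equation}
For $h=0$ this follows from $\|F^\circ\|\le4\lambda^2$. Suppose it holds at $h$. Both $n_j^{-1/2}$ and $1\wedge\lambda$ are at most $2\kappa_j$, so \eqref{eq:i} gives $\|F_j-F^{(h)}\|_{\max}\le\kappa_j\rho_{jh}$. Together with \eqref{eq:iii}, this verifies \eqref{eq:typical}. Stabilization therefore changes nothing, and $F^{(h+1)}=F^*+E^{(h)}$, where $E^{(h)}$ is the averaged privacy noise. By \eqref{eq:weights}, its entries have standard deviation $\lessapprox2^{h_*-h}\lambda/\sqrt{\calN}$.

If $h<h_*$, then $\lambda>1$, and the assumption on $\calN$ gives $\|E^{(h)}\|_{\max}\le\lambda2^{h_*-h-1}$. With \eqref{eq:ii}, this proves \eqref{eq:center} at $h+1$. At $h=h_*$ we obtain
\[
F=F^\circ+G,\qquad G=M\xi+\Xi+E^{(h_*)} .
\]

\paragraph{Step 4: the size of the error.} Given the sketches, $\Xi+E^{(h_*)}$ has i.i.d.\ centered Gaussian rows whose covariance has norm $\lessapprox\lambda^2/\calN=\lambda^4\psi^2/p$. Also $P_U^\perp M=0$ and $\|M\xi\|\le2\lambda\|V^\top\xi\|$. Hence
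\[
\|P_U^\perp G\|\lessapprox\lambda^2\psi,\qquad
\|U^\top G\|\lessapprox\lambda^2\psi\sqrt{s/p}+\lambda\nu\sqrt s .
\]
Let $\omega=\sum_{j\in\calB}w_j\le1$. Since $\sum_jw_j^2/n_j\le1/\calN$, we have $\nu^2\lessapprox\omega^2/N(qr)+1/\calN$. If $p\ge q$, then $N(qr)\ge N(pr)\ge\calN$. If $p<q$, then $N(pr)\le(q/p)N(qr)$, and borrowers have $\gamma_j\le\lambda^2N(qr)/q$. In that case $\omega\le\lambda^2N(qr)^2/(p\calN)$, and
\[
\frac{\omega^2}{N(qr)}\le\frac{\sqrt\omega}{N(qr)}\le\frac{\lambda}{\sqrt{p\calN}}=\frac{\lambda^2\psi}{p}.
\]
Since $1/\calN=\lambda^2\psi^2/p$, in both cases $\nu^2\lessapprox\lambda^2\psi/p$. As $\psi$ is small, we conclude that
\begin{equation}\label{eq:G}
\|P_U^\perp G\|\le\ell^C\lambda^2\psi\le\lambda^2/4,\qquad
\|U^\top G\|\le\lambda^2\sqrt{s/p}\,/16 .
\end{equation}

\paragraph{Step 5: subspace iteration.} This step follows \cite{HP}. Let
\[
\theta(X)=\min\{\|P_U^\perp XK\|:K\in\RR^{s\times r},\ U^\top XK=I_r\},
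\]
which depends only on the column space of $X$. If $s=p$, the initial value is zero. Otherwise $s=16(r+\ell)$. The initial Gaussian matrix $\Omega$ then has $\|\Omega\|\le3\sqrt p$, and the singular values of $U^\top\Omega$ are at least $\sqrt s/2$. So initially $\theta\le6\sqrt{p/s}$.

Suppose $1+\theta(X)\le8\sqrt{p/s}$ and let $K$ be a minimizer. Then $\|K\|=\|XK\|\le1+\theta(X)$. By \eqref{eq:G}, the singular values of $U^\top FK=\Lambda^2+U^\top GK$ are at least $\lambda^2/2$. Using $K(U^\top FK)^{-1}$ as a candidate gives $\theta(F)\le(1+\theta(X))/2$. By induction, after $t$ iterations $\theta\le1+6\cdot2^{-t}\sqrt{p/s}$.

In the last iteration, therefore, $\|K\|\le3$, and the $r$-th singular value of $F$ is at least $\lambda^2/6$. Since $P_U^\perp F=P_U^\perp G$,
\[
\|\hU\hU^\top-UU^\top\|=\|P_U^\perp\hU\|\le6\|P_U^\perp G\|/\lambda^2\lessapprox\psi .
\]
The exceptional event contributes at most $\psi^2$ to the risk. The Frobenius bound follows because $\hU\hU^\top-UU^\top$ has rank at most $2r$. \qed

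\subsection{Proof of Theorem \ref{thm:upper1}}

Client $j$ draws a Haar orthogonal $p\times p$ matrix $O_j$. It runs Algorithm \ref{alg} by itself on the records $O_jY_i^{(j)}$, obtains $\hU_j$, and posts $P_j=O_j^\top\hU_j\hU_j^\top O_j$. This is a private one-round protocol. For $C_3$ large, Theorem \ref{thm:upper} and \eqref{eq:margin} give
\[
\EE\|P_j-UU^\top\|^2\le\ell^{C_2}\Psi_j^2/r\le1/16 .
\]
The server outputs the top $r$ eigenvectors $\hU$ of $\bar P=\sum_j(\PsiH^2/\Psi_j^2)P_j$.

The reflection $2UU^\top-I$ fixes $M$. By the invariance of the Gaussian and Haar laws, the law of $P_j$ is invariant under conjugation by this reflection. So $\EE\bar P$ commutes with $UU^\top$. Since $\|\EE\bar P-UU^\top\|\le1/4$, the top $r$ eigenvectors of $\EE\bar P$ span the columns of $U$, with eigengap at least $1/2$. The Davis--Kahan theorem in the form \cite{YWS} bounds the Frobenius $\sin\Theta$ distance by $2\fro{\bar P-\EE\bar P}$ divided by this gap. By independence,
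\[
\EE\fro{\hU\hU^\top-UU^\top}^2\lesssim\sum_j\frac{\PsiH^4}{\Psi_j^4}\,\EE\fro{P_j-UU^\top}^2\le2\ell^{C_2}\PsiH^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Rescale so that $\sigma=1$. Let $M=\lambda UV^\top$, with $U$ and $V$ independent and uniform on $\OO^{p\times r}$ and $\OO^{q\times r}$. Put
\[
Z_j=\sum_{i=1}^{n_j}Z_i^{(j)},\qquad Z=\sum_{j=1}^mZ_j,\qquad S=\lambda\,\EE[P_U^\perp ZV\mid T,U].
\]

\begin{lemma}[Van Trees inequality in the nuclear norm]\label{lem:vt}
Every estimator $\hU(T)$ satisfies
\[
\EE\fro{\hU\hU^\top-UU^\top}^2\ge\frac r6\Big(1\wedge\frac{pr}{2\,\EE\|S\|_*}\Big)^2 .
\]
\end{lemma}

The lemma is proved in Section \ref{sec:vt}. It reduces the theorem to the estimate
\begin{equation}\label{eq:goal}
\EE\|S\|_*\lesssim\lambda r\sqrt{p\calN}+pr .
\end{equation}

\paragraph{Step 1: conditional independence.} Condition on $U,V$, and let a bar denote conditional expectation given $T$ as well. Before any message is posted, the pairs (data, private randomness) of the different clients are independent. Each message is a function of one pair and the earlier transcript, so conditioning on it preserves independence. Hence the $\calD_j$ are conditionally independent given $T$. For centered square-integrable $f_j=f_j(\calD_j)$ and $j\ne k$, it follows that $\EE\inp{\bar f_j}{\bar f_k}=\EE\inp{f_j}{f_k}=0$. Thus
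\begin{equation}\label{eq:orth}
\EE\Big\|\sum_j\bar f_j\Big\|_{\rm F}^2=\sum_j\EE\fro{\bar f_j}^2 .
\end{equation}
Let $z_i$ consist of $d$ fixed coordinates of $Z_i^{(j)}$ in an orthonormal basis of $\RR^{p\times q}$. Then $T$ is an $(\eps_j,\delta_j)$-DP function of $(z_i)_{i\le n_j}$, whether the remaining coordinates are held fixed or averaged out. Lemma \ref{lem:privacy} applies by \eqref{eq:delta}. Combined with Jensen's inequality, it gives
\begin{equation}\label{eq:lin}
\EE\Big\|\,\overline{\textstyle\sum_iz_i}\,\Big\|^2\lesssim(n_jd)\wedge(n_j^2\eps_j^2)=d\,N_j(d).
\end{equation}
The same bound holds conditionally on any of the remaining coordinates.

\paragraph{Step 2: integrating out the nuisance.} Given $U$ and all the data, $V$ has density proportional to $\exp\inp HV$, where $H=\lambda\sum_{i,j}Y_i^{(j)\top}U$. Conditioning on $T$ as well does not change this law. Note that $P_V^\perp H=\lambda P_V^\perp Z^\top U$, and that $P_U^\perp Z_j=P_U^\perp\sum_iY_i^{(j)}$ is a function of $U$ and the data. Lemma \ref{lem:ibp}(b) therefore yields
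\[
\EE[P_U^\perp Z_jV\mid T,U]=\frac{\lambda}{q-r}\,\EE[P_U^\perp Z_jP_V^\perp Z^\top U\mid T,U].
\]
Define
\[
B_j=U_\perp^\top Z_jV_\perp\in\RR^{(p-r)\times(q-r)},\qquad A_k=V_\perp^\top Z_k^\top U\in\RR^{(q-r)\times r}.
\]
Given $U,V$, these matrices are independent, with i.i.d.\ centered Gaussian entries of variances $n_j$ and $n_k$. Apply the identity to the clients in a set $\calW\subset[m]$. By Jensen's inequality and conditional independence,
\begin{equation}\label{eq:split}
\EE\|S\|_*\le\lambda\,\EE\Big\|\sum_{j\notin\calW}\overline{Z_jV}\Big\|_*
+\frac{2\lambda^2}{q}\,\EE\Big\|\sum_{j\in\calW}\overline{B_jA_j}\Big\|_*
+\frac{2\lambda^2}{q}\,\EE\Big\|\sum_{j\in\calW}\sum_{k\ne j}\bar B_j\bar A_k\Big\|_* .
\end{equation}
All these matrices have $r$ columns, so $\|\cdot\|_*\le\sqrt r\fro{\cdot}$. By \eqref{eq:orth} and \eqref{eq:lin}, the first term is at most a constant times
\begin{equation}\label{eq:first}
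\lambda r\Big(p\sum_{j\notin\calW}N_j(pr)\Big)^{1/2}.
\end{equation}

Two cases are now settled by taking $\calW=\emptyset$. If $\lambda^2N(qr)\ge q$, then $\calN=N(pr)$, and \eqref{eq:goal} follows. If $\lambda^2N(qr)<q<p$, then $\lambda^2N(pr)\le\lambda^2N(qr)<p$, so \eqref{eq:first} is at most $pr$.

From now on assume $p\le q$ and $\lambda^2N(qr)<q$, and take $\calW=\{j:\gamma_j<1\}$. Then \eqref{eq:first} is at most $\lambda r\sqrt{p\calN}$. Moreover,
\begin{equation}\label{eq:gam}
\lambda^2n_j/q\le\gamma_j\ \text{ for }j\in\calW,\qquad\lambda^2N(qr)/q\le\gamma_j\ \text{ for all }j .
\end{equation}

\paragraph{Step 3: the diagonal terms.} Condition on $A_j$ and apply \eqref{eq:lin} to $B_j$. This gives
\[
\EE\fro{\overline{B_jA_j}}^2\le\EE\big[\fro{\EE[B_j\mid T,A_j,U,V]}^2\,\|A_j\|^2\big]\lesssim n_j^2\eps_j^2\cdot n_jq .
\]
The same quantity is at most $\EE\fro{B_jA_j}^2\le n_j^2pqr$. It is therefore $\lesssim n_jq\cdot prN_j(pr)$. By \eqref{eq:orth} and \eqref{eq:gam}, the second term of \eqref{eq:split} is at most a constant times
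\[
\lambda r\Big(p\sum_{j\in\calW}\frac{\lambda^2n_j}{q}N_j(pr)\Big)^{1/2}\le\lambda r\sqrt{p\calN}.
\]

\paragraph{Step 4: the cross terms.} For $I\subset[m]$, let $B_I,A_I,n_I$ be the sums of $B_j,A_j,n_j$ over $I$, and put $Q_I=\sum_{j\in I}n_j^2\eps_j^2$. Let $K_p=prN(pr)$ and $K_q=qrN(qr)$. We claim that
\begin{equation}\label{eq:cross}
\EE\|\bar B_I\bar A_J\|_*\lesssim\sqrt{K_pK_q}\qquad\text{for all disjoint }I,J .
\end{equation}
Assume this for the moment. The double sum in \eqref{eq:split} is four times the average of $\bar B_{I\cap\calW}\bar A_{I^c}$ over all $I\subset[m]$. By \eqref{eq:gam}, the third term of \eqref{eq:split} is then at most a constant times
\[
\frac{\lambda^2}{q}\sqrt{K_pK_q}=\lambda r\Big(pN(pr)\,\frac{\lambda^2N(qr)}{q}\Big)^{1/2}\le\lambda r\sqrt{p\calN},
\]
and \eqref{eq:goal} follows.

To prove \eqref{eq:cross}, take $I,J$ nonempty and put $D=(\EE\|\bar B_I\bar A_J\|_*)^2$. We have four bounds:
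\begin{align}
D&\le\EE\fro{\bar B_I}^2\;\EE\fro{\bar A_J}^2\lesssim Q_I\,(Q_J\wedge qrn_J),\label{eq:a}\\
D&\le r\,\EE\|B_I\|^2\;\EE\fro{\bar A_J}^2\lesssim qrn_I\,Q_J,\label{eq:b}\\
D&\le r\,\EE\fro{B_IA_J}^2\le pqr^2n_In_J,\label{eq:c}\\
D&\le r\,\EE\fro{\bar B_I\bar A_J}^2\lesssim pr\,(n_JQ_I+n_IQ_J).\label{eq:d}
\end{align}
The first three follow from the Cauchy--Schwarz and Jensen inequalities, together with \eqref{eq:orth} and \eqref{eq:lin}. We used $\EE\|B_I\|^2\lesssim qn_I$ in \eqref{eq:b}, and $\bar B_I\bar A_J=\overline{B_IA_J}$ in \eqref{eq:c}.

For \eqref{eq:d} we use the functional $\calI$ of Appendix \ref{sec:tech}. Let $x_a$ be the rows of $B_I/\sqrt{n_I}$ and $y_b$ the columns of $A_J/\sqrt{n_J}$. Lemmas \ref{lem:privacy} and \ref{lem:calculus} give
\[
\sum_a\calI(x_a)\le\calI(B_I/\sqrt{n_I})\le\sum_{j\in I}\frac{n_j}{n_I}\,\calI(B_j/\sqrt{n_j})\lesssim\frac{Q_I}{n_I},
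\]
and likewise $\sum_b\calI(y_b)\lesssim Q_J/n_J$. By Lemma \ref{lem:gap},
\[
\EE\fro{\bar B_I\bar A_J}^2=n_In_J\sum_{a\le p-r}\sum_{b\le r}\EE\inp{\bar x_a}{\bar y_b}^2\lesssim rn_JQ_I+pn_IQ_J,
\]
which proves \eqref{eq:d}.

Now divide the clients into three classes,
\[
\calC_1=\{j:n_j\eps_j^2\le pr\},\qquad\calC_2=\{j:pr<n_j\eps_j^2\le qr\},\qquad\calC_3=\{j:n_j\eps_j^2>qr\},
\]
so that
\[
K_p=Q_{\calC_1}+pr\,(n_{\calC_2}+n_{\calC_3}),\qquad K_q=Q_{\calC_1}+Q_{\calC_2}+qr\,n_{\calC_3}.
\]
By the triangle inequality we may assume $I\subset\calC_\alpha$ and $J\subset\calC_\beta$. In each of the nine cases, the bound in the following table is $\lesssim K_pK_q$.
\begin{center}
\begin{tabular}{c|ccc}
&$\beta=1$&$\beta=2$&$\beta=3$\\\hline
$\alpha=1$&\eqref{eq:a}&\eqref{eq:a}&\eqref{eq:a}\\
$\alpha=2$&\eqref{eq:a}&\eqref{eq:d}&\eqref{eq:c}\\
$\alpha=3$&\eqref{eq:b}&\eqref{eq:c}&\eqref{eq:c}
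\end{tabular}
\end{center}
This proves \eqref{eq:cross} and the theorem. \qed

\subsection{Proof of Lemma \ref{lem:vt}}\label{sec:vt}

Let $\widehat Q=I-\hU\hU^\top$ and $0<\tau\le1$. Define
\[
K=U^\top\widehat QU,\quad K'=U_\perp^\top\widehat QU_\perp,\quad L=U_\perp^\top\widehat QU,\quad R=(\tau^2I+K)^{-1},
\]
and consider the vector field $\phi_T(U)=P_U^\perp\widehat QUR$. Since $L^\top L=K-K^2\preceq K$,
\[
\|\phi_T(U)\|=\|LR\|\le\sup_{k\ge0}\frac{\sqrt k}{\tau^2+k}=\frac1{2\tau}.
\]
Given $V$, the data and $T$, the density of $U$ is proportional to the Gaussian likelihood. The gradient of its logarithm in $U$ is $\lambda ZV$. By Lemma \ref{lem:ibp}(a),
\begin{equation}\label{eq:vt}
\EE\dv\phi_T(U)=-\EE\inp{\phi_T(U)}{S}\le\frac{\EE\|S\|_*}{2\tau}.
\end{equation}

Differentiating in the direction $U_\perp X$ gives
\[
U_\perp^\top D\phi_T(U)[U_\perp X]=-XKR+K'XR-LR(X^\top L+L^\top X)R .
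\]
The trace of this linear map of $X\in\RR^{(p-r)\times r}$ is
\[
\dv\phi_T=-(p-r)\tr(KR)+\tr K'\,\tr R-\fro{LR}^2-\tr(LRL^\top)\tr R .
\]
Let $x=\tr K/\tau^2$. Each of $\tr(KR)$, $\tr(LRL^\top)$ and $\tau^2\fro{LR}^2$ is at most $x$. Also $\tr K'=p-r-\tau^2x$ and $r-x\le\tau^2\tr R\le r$. Therefore
\[
\tau^2\dv\phi_T\ge r(p-r)-(2p+1)x\ge pr/2-3px .
\]
Choose $\tau=1\wedge pr/(2\,\EE\|S\|_*)$. Then \eqref{eq:vt} gives $pr/2-3p\,\EE x\le pr/4$, so $\EE x\ge r/12$. Finally, $\fro{\hU\hU^\top-UU^\top}^2=2\tr K=2\tau^2x$. \qed

\subsection{Proof of Theorem \ref{thm:lower1}}

We use the prior and notation from the proof of Theorem \ref{thm:lower}. Let $T_j$ consist of the public randomness and the message of client $j$, and let $G_j=U_\perp^\top Z_j$. In a one-round protocol, the law of $\calD_j$ given $(T,U,V)$ is its law given $(T_j,U,V)$. By \eqref{eq:orth},
\[
(\EE\|S\|_*)^2\le r\lambda^2\sum_je_j,\qquad e_j=\EE\fro{\EE[G_jV\mid T_j,U,V]}^2 .
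\]

Fix $j$. Let $\mathcal A$ be the $\sigma$-field generated by $U$ and $(U^\top Y_i^{(j)})_{i\le n_j}$. Given $\mathcal A$, the matrices $U_\perp^\top Y_i^{(j)}$ are standard Gaussian and $T_j$ is a private function of them. Moreover, $V$ is conditionally independent of these matrices and of $T_j$, because client $j$ has seen no other message. Put $\widetilde G=\EE[G_j\mid\mathcal A,T_j]$ and $\Gamma=\EE[VV^\top\mid\mathcal A]$. Jensen's inequality gives
\[
e_j\le\EE\fro{\widetilde GV}^2=\EE\tr(\widetilde G\Gamma\widetilde G^\top).
\]

Given $\mathcal A$, the density of $V$ is proportional to $\exp\inp{H_j}{V}$, where $H_j=\lambda\sum_iY_i^{(j)\top}U$. We have $\EE\|H_j\|^2\lesssim\lambda^4n_j^2+\lambda^2n_jq$. Lemma \ref{lem:ibp}(b) and the bound $\|\Gamma\|\le1$ imply $\EE\|\Gamma\|\lesssim r/q+\gamma_j^0$.

Let $\Pi$ be the projector onto the column space of $H_j$, which has dimension $r$ almost surely. The conditional law of $V$ is invariant under all orthogonal maps that fix this space pointwise. Hence $\Gamma=\Pi\Gamma\Pi+a(I-\Pi)$ for a scalar $a$, and $a\le r/(q-r)\le2r/q$ because $\tr\Gamma=r$. Apply \eqref{eq:lin} conditionally on $\mathcal A$, once to $G_j\Pi$ and once to $G_j$. This gives
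\[
e_j\lesssim\Big(\frac rq+\gamma_j^0\Big)prN_j(pr)+\frac rq\,pqN_j(pq)\lesssim pr\{\calN_j+N_j(pq)\},
\]
where we used $(r/q)N_j(pr)\le N_j(pq)$. Lemma \ref{lem:vt} now proves the first claim.

For the second claim it suffices to show that $N_j(pq)\le\calN_j$. This is clear if $\gamma_j^0=1$. Otherwise $\gamma_j^0=\lambda^2n_j/q$. The two assumptions then say that $n_j^2\eps_j^2/(pq)$ is at most $\gamma_j^0n_j$ and at most $\gamma_j^0n_j^2\eps_j^2/(pr)$. \qed

\subsection{Proof of Proposition \ref{prop:gain}}

Take $\sigma=1$. We have $\PsiH^2/\Psi^2=\calN/\sum_j\calN_j\ge1$. If client $j$ is informative and $\gamma_j^0<1$, then $p\le\lambda^2n_j\gamma_j^0=q(\gamma_j^0)^2$. So $\gamma_j^0\ge1\wedge\sqrt{p/q}$ for all $j$, and the ratio is at most $1\vee\sqrt{q/p}$.

For the bound $2m+1$ we may assume $p\le q$. Put $a_k=1\wedge\lambda^2N_k(qr)/q$, so that $a_k\le\gamma_k^0$ and $\gamma_j\le\gamma_j^0+\sum_ka_k$. If $N_k(qr)\le n_j$, then $a_kN_j(pr)\le\calN_j$. Otherwise $N_j(pr)\le n_j<N_k(qr)\le N_k(pr)$, and $a_kN_j(pr)\le\calN_k$. Summing over $j$ and $k$ gives $\calN\le(2m+1)\sum_j\calN_j$.

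In (b) we have $N(qr)=mn/m_0$. Hence $\gamma_j^0=1/g$ and $\gamma_j=1\wedge\{(1\vee m/m_0)/g\}$. Substituting into \eqref{eq:rates} gives the formula. \qed

\section{Technical Lemmas}\label{sec:tech}

Let $\hub(t)=\max_{|u|\le1}(ut-u^2/2)$ be the Huber function. For a symmetric matrix $\Sigma$,
\begin{equation}\label{eq:dual}
\tr\hub(\Sigma)=\max\big\{\inp H\Sigma-\fro H^2/2:\ H=H^\top,\ \|H\|\le1\big\},
\end{equation}
and the maximum is attained by truncating the eigenvalues of $\Sigma$ to $[-1,1]$. For a standard Gaussian vector $x$ defined jointly with $T$, put
\[
\calI(x)=\EE\big\|\EE[x\mid T]\big\|^2+\EE\tr\hub\big(\Cov(x\mid T)-I\big).
\]
Matrices are vectorized when they appear as arguments of $\calI$.

\begin{lemma}\label{lem:privacy}
Let $z_1,\dots,z_n$ be i.i.d.\ $N(0,I_d)$. Let $T$ be an $(\eps,\delta)$-DP function of them, with $\eps\le1$ and $\delta\le n\eps^4/d^2$. Then $x=n^{-1/2}\sum_iz_i$ satisfies $\calI(x)\lesssim n\eps^2$.
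\end{lemma}

\begin{proof}
Let $P$ be the law of $(z_1,\dots,z_n,T)$. Let $P_i$ be the law obtained by replacing $z_i$ with an independent copy after $T$ has been generated. By privacy, $P$ and $P_i$ satisfy the $(\eps,\delta)$ inequality in both directions. Their densities $\pi,\pi_i$ obey
\[
|\pi-\pi_i|\le(e^\eps-1)\pi_i+(\pi-e^\eps\pi_i)_++(\pi_i-e^\eps\pi)_+ .
\]
The last two terms have mass at most $\delta$ and are bounded by $\pi$ and $\pi_i$, respectively. Writing $\EE_i$ for expectation under $P_i$, we obtain from the Cauchy--Schwarz inequality
\begin{equation}\label{eq:swap}
\EE f\le\EE_if+2\eps\,\EE_i|f|+\sqrt\delta\,\big(\sqrt{\EE f^2}+\sqrt{\EE_if^2}\big).
\end{equation}
Put $\eta=n\eps^2$, so that $d\sqrt{n\delta}\le\eta$. We will use $\EE\|z_i\|^4=\EE\|x\|^4\le3d^2$.

\emph{The mean.} Let $\mu=\EE[x\mid T]$ and $a=\EE\|\mu\|^2=n^{-1/2}\sum_i\EE\inp\mu{z_i}$. For $f=\inp\mu{z_i}$ we have $\EE_if=0$ and $\EE_if^2=a$, and both second moments are at most $3d^2$. By \eqref{eq:swap}, $a\le2\sqrt{\eta a}+4\eta$. Hence $a\lesssim\eta$.

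\emph{The covariance.} Let $\Sigma=\Cov(x\mid T)-I$, let $H=H(T)$ be the maximizer in \eqref{eq:dual}, and let $b=\EE\inp H\Sigma\le2d$. Comparing eigenvalues shows that $\tr\hub(\Sigma)$, $\fro H^2$ and $\inp{H^2}{\Sigma}$ are all at most $\inp H\Sigma$. It thus suffices to prove $b\lesssim\eta$. We also get
\[
\EE\|Hx\|^2=\EE\big[\|H\mu\|^2+\fro H^2+\inp{H^2}\Sigma\big]\le a+2b .
\]
By \eqref{eq:swap}, $\EE\|Hz_i\|^2\le3\,\EE\fro H^2+4d\sqrt\delta\le3b+4\eta$. So $x_{-i}=x-z_i/\sqrt n$ satisfies $\EE\|Hx_{-i}\|^2\lesssim b+\eta$.

Now write $x^\top Hx-\tr H=\sum_if_i$, where
\[
f_i=\frac{z_i^\top Hx_{-i}}{\sqrt n}+\frac{z_i^\top Hz_i-\tr H}{n}.
\]
Under $P_i$, the vector $z_i$ is independent of $(H,x_{-i})$, and this pair has the same law as under $P$. Therefore $\EE_if_i=0$ and
\[
\EE_if_i^2=\frac{\EE\|Hx_{-i}\|^2}{n}+\frac{2\,\EE\fro H^2}{n^2}\lesssim\frac{b+\eta}{n}.
\]
Since $\|H\|\le1$, both $\EE f_i^2$ and $\EE_if_i^2$ are also $\lesssim d^2/n$. Summing \eqref{eq:swap} over $i$ gives
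\[
b=\sum_i\EE f_i-\EE\,\mu^\top H\mu\lesssim\sqrt{\eta(b+\eta)}+d\sqrt{n\delta}+a .
\]
It follows that $b\lesssim\eta$.
\end{proof}

\begin{lemma}\label{lem:calculus}
{\rm(a)} If $x=(x_1,\dots,x_k)$ is standard Gaussian, then $\sum_a\calI(x_a)\le\calI(x)$.

{\rm(b)} Let $x_1,\dots,x_k$ be independent $N(0,I_d)$ vectors that are also conditionally independent given $T$. If $t_j\ge0$ and $\sum_jt_j=1$, then $\calI(\sum_j\sqrt{t_j}\,x_j)\le\sum_jt_j\calI(x_j)$.
\end{lemma}

\begin{proof}
In (a) the mean terms add. For the covariance terms, restrict the maximum in \eqref{eq:dual} to block diagonal matrices. In (b) the conditional means are orthogonal in $L^2$, as in \eqref{eq:orth}. The conditional covariance of the sum is $\sum_jt_j\Cov(x_j\mid T)$, and $\tr\hub$ is convex by \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $x,y$ be independent $N(0,I_d)$ vectors that are also conditionally independent given $T$. Then
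\[
\EE\big\langle\EE[x\mid T],\EE[y\mid T]\big\rangle^2\le\calI(x)+\calI(y).
\]
\end{lemma}

\begin{proof}
Let $\mu,\mu'$ be the conditional means, and let $I+\Sigma$, $I+\Sigma'$ be the conditional covariances. Using independence and then conditional independence,
\[
0=\EE\inp{xx^\top-I}{yy^\top-I}=\EE\inp{\mu\mu^\top+\Sigma}{\mu'\mu'^\top+\Sigma'}.
\]
Since $\Sigma,\Sigma'\succeq-I$, this implies
\[
\EE\inp\mu{\mu'}^2\le\EE\|\mu\|^2+\EE\|\mu'\|^2-\EE\inp\Sigma{\Sigma'}.
\]
For $u,v\ge-1$ we have $-uv\le\hub(u)+\hub(v)$. Indeed, by symmetry only the case $-1\le u\le0\le v$ matters, and there $|u|v\le u^2/2+\hub(v)$ by the definition of $\hub$.

Let $(u_a,e_a)$ and $(v_b,e_b')$ be the eigenpairs of $\Sigma$ and $\Sigma'$. The array $\inp{e_a}{e_b'}^2$ is doubly stochastic, so
\[
-\inp\Sigma{\Sigma'}=-\sum_{a,b}u_av_b\inp{e_a}{e_b'}^2\le\tr\hub(\Sigma)+\tr\hub(\Sigma').\qedhere
\]
\end{proof}

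Let $d>r$. Consider a smooth map $\phi$ from a neighborhood of $\OO^{d\times r}$ to $\RR^{d\times r}$ with $V^\top\phi(V)=0$ on $\OO^{d\times r}$. Define $\dv\phi(V)$ as the trace of the linear map $X\mapsto V_\perp^\top D\phi(V)[V_\perp X]$ on $\RR^{(d-r)\times r}$.

\begin{lemma}\label{lem:ibp}
Let $V$ have a smooth positive density $f$ with respect to the uniform law on $\OO^{d\times r}$.

{\rm(a)} For every such $\phi$, $\EE[\dv\phi(V)+\inp{\phi(V)}{\nabla\log f(V)}]=0$.

{\rm(b)} If $f(V)\propto\exp\inp HV$, then
\[
(d-r)\,\EE V=\EE[P_V^\perp H]\qquad\text{and}\qquad\|\EE VV^\top\|\le\frac{2r}d+\frac{\|H\|^2}{d^2}.
\]
\end{lemma}

\begin{proof}
Under the uniform law, one column of $V$ given the others is uniform on a sphere. The tangent space of that sphere is spanned by $V_\perp$. Apply the divergence theorem on the sphere to the corresponding column of $f\phi$, and sum over the columns. This proves (a).

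For a fixed matrix $A$, the field $\phi=P_V^\perp A$ has $\dv\phi=-(d-r)\inp VA$. This gives the identity in (b). For a unit vector $x$, the field $\phi=P_V^\perp xx^\top V$ has $\dv\phi=r-d\|V^\top x\|^2$, and $|\inp\phi H|\le\|H\|\,\|V^\top x\|$. So $t=\EE\|V^\top x\|^2$ satisfies
\[
d\,t\le r+\|H\|\sqrt t\le r+\frac{d\,t}2+\frac{\|H\|^2}{2d},
\]
which is the required bound.
\end{proof}

\begin{lemma}\label{lem:stab}
The statistic $\mathsf{Stab}(f;c,\rho,\kappa)$ is measurable, has sensitivity at most $2\rho/n$, and equals $f$ on $\mathcal G$.
\end{lemma}

\begin{proof}
Assume that $\mathcal G$ is nonempty. The infimum is finite because $f$ is bounded on $\mathcal G$, and the sensitivity bound is the triangle inequality for $d_{\rm H}$.

Let $x,x'\in\mathcal G$ differ on a set $S$ of size $k$. If $k\le\kappa n$, then $x_{-S}=x'_{-S}$ gives $|f(x)-f(x')|\le2\rho k/n$. If $k>\kappa n$, then $|f(x)-f(x')|\le2\kappa\rho\le2\rho k/n$. So for $x\in\mathcal G$ the infimum is attained at $x'=x$.

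Finally, \eqref{eq:typical} consists of closed conditions. Each strict sublevel set of the infimum is a finite union of projections of $\sigma$-compact sets, and hence is Borel. The same argument applies jointly in $c$ and in any parameters on which $f$ depends continuously.
\end{proof}

\end{document}
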